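# Coefficient-Free Termination Bounds for Interior Point Methods on Nonconvex Polynomial Programs

Claude

*Autonomous unpublished manuscript*

*Interior point methods are often stopped early in the belief that little objective improvement remains. For convex problems the duality gap justifies this. For nonconvex problems the usual justifications contain constants that deteriorate with poor scaling and degeneracy. We prove bounds for polynomial programs that depend only on the number of variables $n$, the number of equality constraints $m$ and the degree $d$. At every real primal-dual point, the objective lies within $4\binom{n+m-1}{m}d^{n-1}E$ of one of finitely many generalized Karush-Kuhn-Tucker values, where $E$ is a computable, scale-invariant residual. These values may be complex, infeasible, or attained only in a limit. No convexity, constraint qualification, second-order condition or boundedness is assumed. It follows that, along any continuous branch of barrier stationary points extending to $\mu=0$, the objective is within $Kn\mu$ of its limit. Any number of consecutive iterations with residual and objective change at most $\varepsilon$ alter the objective by at most $K\varepsilon$ in total. Here $K$ depends only on $n,m,d$. The constants are exponential in $n$, and examples show that this is unavoidable.*

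Keywords: interior point methods, termination criteria, convergence depth control, polynomial optimization, mean value inequality

## Introduction

A termination criterion should tell the user how much objective value is given up by stopping. Chen et al.[1] observed that interior point methods often make nearly all of their improvement early and then spend hundreds or thousands of iterations on the Karush-Kuhn-Tucker (KKT) tolerance. They likened this to the Pareto principle, and they named poor scaling and rank deficiency among its causes. Extending Wang et al.,[2] they proposed convergence depth control (CDC). It stops when the infeasibility, the predicted improvement and the barrier parameter $\mu$ are small, or when progress has been small repeatedly.

Their analysis bounds a criticality measure. It assumes uniform lower bounds on the reduced Hessian and on the singular values of the constraint Jacobian, and its constant contains the reciprocals of these bounds. The guarantee therefore weakens in the situations that motivate CDC. It also leaves open whether thousands of small improvements can add up to a large one.

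For a convex problem, the point of the central path with parameter $\mu$ has objective error at most $n\mu$, whatever the data.[3] The nonconvex theory is mostly asymptotic.[4] For polynomial programs, Basu and Mohammad-Nezhad[5] obtained an effective Hölder convergence rate for bounded central paths. Łojasiewicz inequalities are known with explicit exponents[6] and in global forms involving asymptotic critical values,[7,8] but their constants depend on the polynomial. Yomdin's quantitative Sard theorem[9] is independent of the coefficients and is the closest precedent for our Theorem 2. It uses the Euclidean gradient on a ball, however, and its bound grows with the radius. It does not give a uniform bound when variables are badly scaled or multipliers are unbounded.

The closest precedent for our main theorem is in one variable. Smale[10] proved that, for a complex polynomial $P$ of degree at least two and a noncritical point $z$, some critical point $z^*$ satisfies

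$$|P(z)-P(z^*)|\le 4\,|z-z^*|\,|P'(z)|. \tag{1}$$

According to a recent preprint of Goel,[11] the constant 4 is optimal.

We prove a counterpart of (1) for real polynomial programs in any number of variables. Without equality constraints it reads

$$\operatorname{dist}(f(x),\mathcal K)\le 4d^{\,n-1}\sum_{i=1}^n|x_i\,\partial_i f(x)|\qquad\text{for all }x\in\mathbb R^n,$$

where $\mathcal K\subset\mathbb C$ consists of at most $d^n$ generalized KKT values. The inequality is global, linear in the residual, and independent of the coefficients. From it we derive a nonconvex analogue of the bound $n\mu$ and a bound on the total gain of a slow tail of any length.

The proof continues a weighted central path through the current iterate into the complex domain. Smale's argument applies the Koebe quarter theorem to an inverse branch of $P$. This fails here, because a nonconvex central path can fold and the inverse is then multivalued. We use instead a curvature inequality that is preserved by taking the maximum over all sheets, together with a mean value theorem of Bandle[12] and Suzuki.[13]

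The second section fixes the notation. The third defines the termination test and proves its properties. The fourth gives examples that measure the sharpness of the bounds, and the last draws conclusions.

## Interior Point Methods

### The barrier problem

Consider the nonlinear program

$$\min_{x\in\mathbb R^n} f(x)\quad\text{s.t.}\quad c(x)=0,\quad x\ge0, \tag{2}$$

with $c=(c_1,\dots,c_m)$. Write $L(x,\lambda)=f(x)+\lambda^Tc(x)$, $A=\nabla c$, $W=\nabla^2_{xx}L$ and $X=\operatorname{diag}(x)$. The barrier problem minimizes $f-\mu\sum_i\ln x_i$ subject to $c=0$. With $e$ the vector of ones, its stationarity conditions are

$$X\nabla_xL(x,\lambda)=\mu e,\qquad c(x)=0,\qquad x>0. \tag{3}$$

The Jacobian of these equations with respect to $(x,\lambda)$ is the primal-dual matrix

$$M=\begin{bmatrix}XW+\operatorname{diag}(\nabla_xL)&XA\\A^T&0\end{bmatrix}. \tag{4}$$

### Decreasing the barrier parameter

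A *central branch* is a continuous map $\mu\mapsto x(\mu)$ on an interval $(0,\mu_0]$ such that each $x(\mu)$ satisfies (3) with some real $\lambda$. Its points need not be minimizers. Neither the branch nor its multipliers need be bounded, and $M$ may be singular along it.

## Termination Strategy and Related Properties

### Termination strategy

The following assumption is in force throughout.

**Assumption A.** The functions $f,c_1,\dots,c_m$ are real polynomials of degree at most $d$, where $d\ge1$, $n\ge1$ and $m\ge0$.

Put $N=n+m$ and $y=(x,\lambda)$. Define $r_i(y)=y_i\,\partial L/\partial y_i$, so that

$$r(y)=\big(x_1\partial_{x_1}L,\dots,x_n\partial_{x_n}L,\ \lambda_1c_1,\dots,\lambda_mc_m\big).$$

The *scaled residual* is

$$E(x,\lambda)=\sum_{i=1}^n|x_i\,\partial_{x_i}L|+d\sum_{j=1}^m|\lambda_jc_j(x)|. \tag{5}$$

Both kinds of terms are familiar: the first from scaled stationarity conditions,[14] and the second from the complementary approximate KKT condition.[15] The residual has the units of the objective. It is unchanged when variables or constraints are rescaled, provided the multipliers are rescaled with the constraints. At a solution of (3), $E=n\mu$. For an iterate $x\ge0$ with bound multipliers $v\ge0$,

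$$E\le x^Tv+\|x\|_1\|\nabla_xL-v\|_\infty+d\|\lambda\|_1\|c\|_\infty .$$

By analogy with the depth and progress tests of CDC, call iteration $k$ *$\varepsilon$-quiet* if

$$E(x^k,\lambda^k)\le\varepsilon\quad\text{and}\quad|f(x^{k+1})-f(x^k)|\le\varepsilon. \tag{6}$$

This test concerns the objective. It should be used together with the usual feasibility test.

A number $\zeta\in\mathbb C$ is a *generalized KKT value* if there are points $y^k=(x^k,\lambda^k)\in\mathbb C^N$ with

$$r(y^k)\to0,\qquad f(x^k)\to\zeta. \tag{7}$$

Let $\mathcal K$ be the set of these values. It is nonempty, because $r(0)=0$. Since $L-f=\sum_j r_{n+j}$, one may replace $f$ by $L$ in (7).

The equations $r=0$ say that every constraint is active or has a zero multiplier. Sign conditions are dropped, and an equality constraint whose multiplier vanishes may be violated. Limits are admitted as in the theory of asymptotic critical values.[7,16] Theorem 3 shows that $\mathcal K$ contains the value of every local minimizer of (2), even one without Lagrange multipliers.

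Our constants are

$$D=\binom{n+m-1}{m}d^{\,n-1},\qquad T=\binom{n+m}{m}d^{\,n},\qquad K=2T(4D+1). \tag{8}$$

### Properties of the scaled residual

Besides textbook facts on algebraic varieties and subharmonic functions, we use three published results. Let $B_\rho$ denote the open disc of radius $\rho$ about $0\in\mathbb C$.

**(F1)** (Suzuki;[13] see also Bandle.[12]) If $w$ is smooth near $\overline{B_s}$, $\Delta w\ge-e^w$, and $\Sigma=\int_{B_s}e^w<8\pi$, then
$$w(0)\le\frac1{2\pi s}\int_{\partial B_s}w-2\ln\Big(1-\frac{\Sigma}{8\pi}\Big).$$

**(F2)** (Multihomogeneous Bézout theorem.[17]) Consider $n+m$ polynomial equations on $\mathbb C^n\times\mathbb C^m$, the $i$th having bidegree at most $(e_i,e_i')$. The number of isolated solutions is at most the coefficient of $\alpha^n\beta^m$ in $\prod_i(e_i\alpha+e_i'\beta)$.

**(F3)** (Hironaka.[18]) Let $L$ be a regular function on a smooth complex affine variety $U$. Then $U$ is a dense open subset of a smooth projective variety $Y$ such that $Y\setminus U$ is a simple normal crossings divisor and $L$ extends to a holomorphic map $Y\to\mathbb P^1$.

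**Lemma 1.** Let $w$ be continuous on $B_\rho$, with $\Delta w\ge-e^w$ in the sense of distributions and $\Sigma=\int_{B_\rho}e^w<8\pi$. Then

$$\pi\rho^2e^{w(0)}\le\frac{\Sigma}{1-\Sigma/8\pi}. \tag{9}$$

*Proof.* Suppose first that $w$ is smooth, and put $\Sigma(s)=\int_{B_s}e^w$. By (F1) and Jensen's inequality,
$$2\pi s\,e^{w(0)}\le\frac{\Sigma'(s)}{(1-\Sigma(s)/8\pi)^2}=\frac{d}{ds}\,\frac{\Sigma(s)}{1-\Sigma(s)/8\pi}.$$
Integration gives (9).

In general, fix $\rho'<\rho$ and a small $\delta>0$. The mollifications of $w$ and $e^w$ converge uniformly on $\overline{B_{\rho'}}$. A sufficiently fine mollification $\tilde w$ therefore satisfies $\Delta\tilde w\ge-e^{\tilde w+\delta}$ there, and $\int_{B_{\rho'}}e^{\tilde w+\delta}<8\pi$. Apply the smooth case to $\tilde w+\delta$. Then let $\tilde w\to w$, $\delta\to0$ and $\rho'\to\rho$. ■

The next lemma is the main step. The degree of a meromorphic function is its number of poles, counted with multiplicity. The idea of bounding a derivative by a spherical area goes back to Dufresnoy.[19]

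**Lemma 2.** Let $R$ be a compact connected Riemann surface. Let $f,t,g_1,\dots,g_l$ be meromorphic on $R$, with $t$ nonconstant and no $g_i$ identically zero. Suppose that, for real numbers $a_i$,

$$df=t\,\eta,\qquad\eta=\sum_i a_i\frac{dg_i}{g_i}. \tag{10}$$

Put $q=\sum_i|a_i|\deg g_i$. If $t(p)=1$ and $f(p)$ is finite, then there is a zero $p^*$ of $t$ with
$$|f(p)-f(p^*)|\le4q.$$

*Proof.* The function $t$ has a zero. Since $\eta$ has at most simple poles, $df$ has no pole at a zero of $t$, so $f$ is finite there. The claim is trivial for constant $f$. Otherwise $\eta\ne0$, and so $q>0$. Normalize $f(p)=0$, and let $\rho$ be the least value of $|f|$ at a zero of $t$. We may assume $\rho>0$.

Put $\Omega=f^{-1}(B_\rho)$. On $\Omega$, the function $h=1/t$ and the form $\eta=h\,df$ are holomorphic.

*Step 1: an area bound.* Let $u=\sum_ia_i\ln|g_i|$, so that $2\partial u=\eta$. In a local coordinate $s$ centered at any point, $u$ is the sum of $(\operatorname{res}\eta)\ln|s|$ and a harmonic function. Thus $u$ is harmonic away from the poles of $\eta$, and in particular on $\Omega$. Subtract a constant so that $u(p)=0$.

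Let $q_0$ be the sum of the positive residues of $\eta$. The residue at a point is $\sum_ia_i\operatorname{ord}g_i$, and $g_i$ has $\deg g_i$ zeros and as many poles. Hence $q_0\le q$.

For a regular value $\tau$ of $u$, the region $\{u<\tau\}$ contains exactly the poles with positive residue. By the divergence theorem, the integral of $|\nabla u|$ over $\{u=\tau\}$ equals $2\pi q_0$. The coarea formula, in any conformal metric, now gives for $b>0$

$$\int_R\frac{|\nabla u|^2}{\cosh^2(bu)}=2\pi q_0\int_{-\infty}^{\infty}\frac{d\tau}{\cosh^2(b\tau)}\le\frac{4\pi q}{b}. \tag{11}$$

*Step 2: a curvature inequality on each sheet.* Take $b=1/(2q)$ and define the continuous function
$$\sigma=\frac{2b^2|h|^2}{\cosh^2(bu)}\quad\text{on }\Omega.$$
Away from the finitely many critical points of $f$, use $z=f$ as the local coordinate. In this coordinate $|\nabla u|=|h|$. Since $u$ is harmonic, $\Delta\ln\cosh(bu)=\sigma/2$. Since $\ln|h|$ is subharmonic,

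$$\Delta\ln\sigma\ge-\sigma. \tag{12}$$

By (11) and a change of variables,

$$\int_{B_\rho}\ \sum_{p'\in f^{-1}(z)}\sigma(p')\,dA(z)\le2b^2\cdot\frac{4\pi q}{b}=4\pi. \tag{13}$$

*Step 3: the maximum over the sheets.* For $\kappa>0$ define
$$S(z)=\max\Big\{\kappa,\ \max_{p'\in f^{-1}(z)}\sigma(p')\Big\},\qquad z\in B_\rho.$$
The map $f:\Omega\to B_\rho$ is proper, open and surjective, so $S$ is continuous.

On any smaller disc, let $\psi$ be the logarithmic potential of $S$, so that $\psi$ is continuous and $\Delta\psi=S$. Near a regular value of $f$, let $\sigma_1,\sigma_2,\dots$ be the finitely many branches of $\sigma\circ f^{-1}$. By (12),
$$\Delta(\ln\sigma_j+\psi)\ge S-\sigma_j\ge0.$$
The function $\ln\kappa+\psi$ is also subharmonic. The maximum of these functions is $\ln S+\psi$, which is therefore subharmonic off the finite set of critical values. Being continuous, it is subharmonic across that set as well. Hence $\Delta\ln S\ge-S$ throughout $B_\rho$.

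By (13), $\int_{B_\rho}S\le4\pi+\kappa\pi\rho^2$. Also $S(0)\ge\sigma(p)=1/(2q^2)$. Apply Lemma 1 to $\ln S$ and let $\kappa\to0$. We obtain $\pi\rho^2/(2q^2)\le8\pi$, that is, $\rho\le4q$. ■

**Remark 1.** The bound involves neither the genus of $R$ nor the degree of $f$. It contains (1). To see this, choose $z^*$ to minimize $|P(z)-P(z^*)|$ among the critical points, translate it to $0$, and scale $P$ so that $zP'(z)=1$. Then apply Lemma 2 on the sphere with $t(s)=sP'(s)$ and $\eta=ds/s$.

**Lemma 3.** There is an index set $I\subseteq\{1,\dots,N\}$ with the following properties.

(a) Every component of $r$ is a linear combination, with constant coefficients, of the $r_i$ with $i\in I$.

(b) The polynomial $\det(\partial r_i/\partial y_j)_{i,j\in I}$ is not identically zero.

*Proof.* Write $L=\sum_{\alpha\in\mathcal A}\ell_\alpha y^\alpha$ with all $\ell_\alpha\ne0$. Then $r(y)=\sum_\alpha\ell_\alpha y^\alpha\alpha$ lies in the span of $\mathcal A$. Choose $I$ so that the projection $\alpha\mapsto\alpha_I$ maps this span isomorphically onto $\mathbb C^I$. This gives (a). If $I$ is empty, the determinant in (b) is 1 by convention.

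Otherwise, the matrix $(y_j\,\partial r_i/\partial y_j)_{i,j\in I}$ equals $\sum_\alpha\ell_\alpha y^\alpha\alpha_I\alpha_I^T$. By the Cauchy-Binet formula, its determinant is
$$\sum_{\mathcal B}\det(\alpha_I:\alpha\in\mathcal B)^2\prod_{\alpha\in\mathcal B}\ell_\alpha y^\alpha,$$
where $\mathcal B\subseteq\mathcal A$ runs over the bases of the span. Weight the elements of $\mathcal A$ by a real linear functional that takes distinct values on them. By the exchange property, exactly one basis has the largest total weight. Its monomial occurs in no other term, so it does not cancel. ■

**Lemma 4.** The set $\mathcal K$ has at most $T$ elements.

*Proof.* We first show that $\mathcal K\ne\mathbb C$. By continuity, the points in (7) may be taken in $U=(\mathbb C\setminus\{0\})^N$. Let $Y$ be given by (F3). The boundary divisor partitions $Y$ into finitely many smooth strata, one of which is $U$. By Sard's theorem, some $\zeta\in\mathbb C$ is a regular value of the restriction of $L$ to every stratum.

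Suppose $\zeta\in\mathcal K$. A subsequence of the points in (7) converges to some $y^*\in Y$ with $L(y^*)=\zeta$. Take coordinates $s$ centered at $y^*$ in which the boundary is $s_1\cdots s_l=0$, with $l=0$ if $y^*\in U$. By the choice of $\zeta$, we have $\partial L/\partial s_j(y^*)\ne0$ for some $j>l$.

Each $y_i$ is a nonvanishing holomorphic function times a Laurent monomial in $s_1,\dots,s_l$. Thus $y_i^{-1}\partial y_i/\partial s_j$ is bounded near $y^*$. Along the subsequence,
$$\frac{\partial L}{\partial s_j}=\sum_ir_i\,y_i^{-1}\frac{\partial y_i}{\partial s_j}\to0,$$
which is a contradiction.

Now let $\Gamma$ be the closure of the image of $\Phi=(r,L):\mathbb C^N\to\mathbb C^{N+1}$. The image is constructible, so its Euclidean and Zariski closures agree and $\Gamma$ is an irreducible variety. The set $\mathcal K$ is identified with the intersection of $\Gamma$ and the line $\{0\}\times\mathbb C$. This line is not contained in $\Gamma$, so $|\mathcal K|\le\deg\Gamma$.

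Let $k=\dim\Gamma$. Then $k$ generic affine hyperplanes meet $\Gamma$ in $\deg\Gamma$ points. Each of these points has a nonempty $\Phi$-fiber of dimension $N-k$. A further $N-k$ generic affine hyperplanes in $\mathbb C^N$ cut each fiber in a nonempty finite set. We obtain $N$ equations of bidegree at most $(d,1)$ in $(x,\lambda)$, whose solution set is finite and has at least $\deg\Gamma$ points. By (F2), $\deg\Gamma\le T$. ■

**Theorem 1.** Suppose Assumption A holds.

(a) For every $(x,\lambda)\in\mathbb R^n\times\mathbb R^m$,

$$\min_{\zeta\in\mathcal K}|f(x)-\zeta|\le4D\,E(x,\lambda). \tag{14}$$

(b) If also $c(x)=0$ and the matrix (4) is nonsingular at $(x,\lambda)$, then $D$ may be replaced by $D_0=\binom{n-1}{m}d^{\,n-1}$, with a value $\zeta$ whose sequence in (7) satisfies $c(x^k)=0$.

*Proof.* (a) Denote the given point by $\bar y=(\bar x,\bar\lambda)$, and put $\omega=r(\bar y)\in\mathbb R^N$. If $\omega=0$, then $f(\bar x)\in\mathcal K$, so let $\omega\ne0$. Both sides of (14) are continuous. We may therefore assume that the determinant in Lemma 3(b) is nonzero at $\bar y$, since such real points are dense.

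*The curve.* Consider the complex system

$$r_i(y)=t\,\omega_i\quad(i\in I),\qquad y_i=\bar y_i\quad(i\notin I). \tag{15}$$

By Lemma 3(a), it implies $r(y)=t\omega$. Its Jacobian in $y$ is nonsingular at $(\bar y,1)$. Near that point, the solutions form a smooth curve with local coordinate $t$. Let $C$ be the irreducible component of the solution set through $(\bar y,1)$. Let $R$ be the compact Riemann surface of $C$, and let $p\in R$ lie over $(\bar y,1)$. The coordinates are meromorphic functions on $R$, and $t$ is nonconstant.

*The logarithmic form.* On $R$ we have
$$df=\sum_i\partial_{x_i}L\,dx_i-\sum_j\lambda_j\,dc_j.$$
If $\omega_i\ne0$, then $x_i\not\equiv0$ and $\partial_{x_i}L=t\omega_i/x_i$. If $\omega_i=0$, then one of $x_i$ and $\partial_{x_i}L$ vanishes identically on $R$, and so does the $i$th term. The same reasoning applies to the pair $\lambda_j,c_j$. Summing over the nonzero weights only, we get

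$$df=t\Big(\sum_i\omega_i\frac{dx_i}{x_i}-\sum_j\omega_{n+j}\frac{dc_j}{c_j}\Big). \tag{16}$$

*The degrees.* We use a Bézout count, as Dedieu et al.[20] did for the central path of linear programming. By Lemma 3(a), $\omega_i\ne0$ for some $i\in I$. Use that equation to eliminate $t$ from (15). There remain $N-1$ equations of bidegree at most $(d,1)$ in $(x,\lambda)$.

Let $\ell(x)$ be a generic linear form. If $\ell$ is nonconstant on $R$, a generic level set of $\ell$ meets $C$ in $\deg\ell$ distinct points. None of them lies on another component of the solution set, so they are isolated solutions of the enlarged system. By (F2), $\deg\ell$ is at most the coefficient of $\alpha^n\beta^m$ in $\alpha(d\alpha+\beta)^{N-1}$, which is $D$. This bound also holds if $\ell$ is constant.

At each point of $R$, the pole order of the generic form $\ell$ is the largest pole order of the $x_i$. Hence $\deg x_i\le D$ and $\deg c_j\le dD$ on $R$.

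*Conclusion.* Lemma 2 applies to (16) with $q\le D\,E(\bar y)$. It gives a zero $p^*$ of $t$ with $|f(\bar x)-f(p^*)|\le4D\,E(\bar y)$. Points in a punctured neighborhood of $p^*$ lie over finite points of $C$. As they tend to $p^*$, we have $r=t\omega\to0$ and $f\to f(p^*)$. Thus $f(p^*)\in\mathcal K$.

(b) The case $\omega=0$ is again trivial. Otherwise, replace (15) by the system $x_i\partial_{x_i}L=t\omega_i$ $(i\le n)$, $c(x)=0$. Its Jacobian in $y$ is (4), so no density argument is needed. Equation (16) holds without the second sum. After $t$ is eliminated, the Bézout number is the coefficient of $\alpha^n\beta^m$ in $\alpha(d\alpha+\beta)^{n-1}(d\alpha)^m$, which is $D_0$. The rest of the proof is unchanged, and $c=0$ on the whole curve. ■

Theorem 1 refers to complex values. The bounds in the next theorem refer only to objective values at real points.

**Theorem 2.** Suppose Assumption A holds, and let $\varepsilon>0$.

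(a) Let $Z\subseteq\mathbb R^n$ be connected, and suppose each $x\in Z$ has a real multiplier with $E(x,\lambda)\le\varepsilon$. Then $\sup_Zf-\inf_Zf\le K\varepsilon$.

(b) Along every central branch, $f(x(\mu))$ has a finite limit $f_0\in\mathcal K$ as $\mu\to0$, and

$$|f(x(\mu))-f_0|\le Kn\mu\qquad\text{for all }\mu\in(0,\mu_0]. \tag{17}$$

(c) For any sequence of real iterates, the objective varies by at most $K\varepsilon$ over any block of consecutive $\varepsilon$-quiet iterations. If the objective is nonincreasing along the sequence, then all $\varepsilon$-quiet iterations together, consecutive or not, decrease it by at most $K\varepsilon$.

*Proof.* Let $U_\varepsilon$ be the set of real numbers within $(4D+1)\varepsilon$ of $\mathcal K$. By Lemma 4, its measure is at most $K\varepsilon$.

(a) The set $f(Z)$ is an interval, and it lies in $U_\varepsilon$ by Theorem 1.

(b) Apply (a) to $Z=\{x(\mu'):0<\mu'\le\mu\}$ with $\varepsilon=n\mu$. The Cauchy criterion gives the limit, and (17) follows. The limit is in $\mathcal K$ by (3) and (7).

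(c) For a quiet iteration, the interval with endpoints $f(x^k)$ and $f(x^{k+1})$ lies in $U_\varepsilon$. For consecutive iterations, the union of these intervals is an interval. For a nonincreasing objective, their interiors are disjoint. In both cases the measure bound gives the claim. ■

**Remark 2.** Inequality (17) holds on the whole branch, with no unknown threshold for $\mu$. Part (c) holds for any algorithm and any Hessian approximation, provided $E$ is evaluated exactly. Its bound does not depend on the number of iterations. CDC measures depth by the logarithm of its residual. On that scale the cost of the constants is additive: $\log K=O(m+n\log 2d)$ digits.

The last result needs no multipliers. For a feasible $x$ and $\xi\in\mathbb R^n$, let $x_\xi=(x_1e^{\xi_1},\dots,x_ne^{\xi_n})$. The gain available within a relative move limit $\nu>0$ is
$$G_\nu(x)=f(x)-\min\{f(x_\xi):\ \|\xi\|_\infty\le\nu,\ c(x_\xi)=0\}.$$

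**Theorem 3.** Suppose Assumption A holds.

(a) Every feasible $x$ satisfies

$$\operatorname{dist}(f(x),\mathcal K)\le(1+4D/\nu)\,G_\nu(x). \tag{18}$$

In particular, $\mathcal K$ contains the value of every local minimizer of (2).

(b) Let $0<\gamma\le1$. Consider a finite run of feasible iterates whose improvements satisfy $\delta_k:=f(x^k)-f(x^{k+1})\ge\gamma G_\nu(x^k)$. Put $K'=2T\big(1+(1+4D/\nu)/\gamma\big)$. Then the $j$ largest improvements make up at least the fraction $1-e^{-j/K'}$ of the total improvement.

*Proof.* (a) We combine Ekeland's perturbation[21] with the penalty argument of Andreani et al.[15] Fix $\theta>G_\nu(x)/\nu$ and put $F(\xi)=f(x_\xi)+\theta\|\xi\|_\infty$. Let $\xi^k$ minimize $F(\xi)+k\|c(x_\xi)\|_2^2$ on the box $\|\xi\|_\infty\le\nu$, and write $c^k=c(x_{\xi^k})$. Pass to a subsequence with $\xi^k\to\xi^*$. For every $\xi$ in the box with $c(x_\xi)=0$,

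$$F(\xi^k)+k\|c^k\|_2^2\le F(\xi). \tag{19}$$

Taking $\xi=0$ shows that $c(x_{\xi^*})=0$ and that
$$\theta\|\xi^*\|_\infty\le f(x)-f(x_{\xi^*})\le G_\nu(x).$$
Thus $\xi^k$ is interior to the box for large $k$. Taking $\xi=\xi^*$ in (19) gives $k\|c^k\|_2^2\to0$.

Set $\lambda^k=2kc^k$. At an interior minimizer, the gradient of the smooth part of the penalized function has $\ell_1$ norm at most $\theta$. This gradient is $X\nabla_xL$ at $(x_{\xi^k},\lambda^k)$. Therefore
$$E(x_{\xi^k},\lambda^k)\le\theta+2dk\|c^k\|_2^2\to\theta.$$
By Theorem 1, $\operatorname{dist}(f(x_{\xi^*}),\mathcal K)\le4D\theta$. Hence $\operatorname{dist}(f(x),\mathcal K)\le G_\nu(x)+4D\theta$. Letting $\theta\downarrow G_\nu(x)/\nu$ proves (18). At a local minimizer, $G_\nu=0$ for small $\nu$.

(b) If $\delta_k\le\varepsilon$, then (18) places the interval $[f(x^{k+1}),f(x^k)]$ within $K'\varepsilon/(2T)$ of $\mathcal K$. As in Theorem 2(c), it follows that $\sum_{\delta_k\le\varepsilon}\delta_k\le K'\varepsilon$.

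Order the improvements as $\delta_{(1)}\ge\delta_{(2)}\ge\cdots$, and put $s_j=\sum_{i\ge j}\delta_{(i)}$. Taking $\varepsilon=\delta_{(j)}$ gives $s_j\le K'(s_j-s_{j+1})$. Thus $s_{j+1}\le(1-1/K')s_j$, and so $s_{j+1}\le e^{-j/K'}s_1$. ■

Part (b) is a precise Pareto principle: $\lceil K'\ln5\rceil$ iterations account for at least 80% of the improvement, however long the run. Its hypothesis describes an idealized method, and we do not claim that a standard solver satisfies it.

## Examples and Sharpness

All examples in this section are evaluated exactly. In the first two, every monomial of $L$ has weight one for suitable real weights $w_i$ of the variables $y_i$. Euler's identity then gives $L=\sum_iw_ir_i$, so that $\mathcal K=\{0\}$.

### A chain of equality constraints

Minimize $x_1$ subject to $x_{i+1}-x_i^d=0$ for $i=1,\dots,n-1$ and $x\ge0$. Give $x_i$ the weight $d^{\,i-1}$ and $\lambda_i$ the weight $1-d^{\,i}$. At feasible points, for every $\lambda$,

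$$x_1=\sum_id^{\,i-1}x_i\,\partial_{x_i}L. \tag{20}$$

At a feasible $x>0$, choose $\lambda_1,\dots,\lambda_{n-1}$ successively so that $\partial_{x_i}L=0$ for $i<n$. Then $\operatorname{dist}(f(x),\mathcal K)=d^{\,n-1}E$.

The matrix (4) is nonsingular at this point. Indeed, for a null vector $(\delta x,\delta\lambda)$, the part $\delta x$ is tangent to the feasible curve, and differentiating (20) gives $\delta x_1=0$. Hence $\delta x=0$, and then $\delta\lambda=0$ because $XA$ has full column rank.

Here $D_0=d^{\,n-1}$. Theorem 1(b) is therefore sharp within a factor of 4 when $m=n-1$, for all $n$ and $d$. On the central branch, (20) gives $f=(1+d+\dots+d^{\,n-1})\mu$. Exponential growth in $n$ is thus also unavoidable in (17) when $d\ge2$.

### Bound constraints only

Let $m=0$, $d\ge2$ and $f=\sum_{i=1}^np_i$, where $p_1=x_1$ and $p_{i+1}=x_i^{d-1}x_{i+1}$. Suitable weights are $w_1=1$ and $w_{i+1}=1-(d-1)w_i$. We have $r_i=p_i+(d-1)p_{i+1}$ for $i<n$, and $r_n=p_n$.

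Choose $x\in\mathbb R^n$ with $p_i=(1-d)^{n-i}$. Then $E=1$ and
$$|f(x)|=\frac{|1-(1-d)^n|}{d}.$$
For fixed $n$ this is asymptotic to $d^{\,n-1}$ as $d\to\infty$, compared with the upper bound $4d^{\,n-1}$.

### A long slow tail

The constant $K$ is the product of a count and an interval length, so it might appear wasteful. This example shows that its order in $d$ is nearly right.

Let $n\ge2$, suppose $b=1+\lfloor(d-1)/(n-1)\rfloor\ge9$, and put $J=b^{\,n-1}-1$. Define
$$B(s)=\prod_{j=1}^J(s+2^j),\qquad F(s)=\sum_{j=1}^J\frac{2^j}{s+2^j},\qquad P=BF.$$
Impose $x_{i+1}=x_i^b$ for $i\le n-2$, and write $s=x_1$. Expanding exponents in base $b$ expresses $B(s)$ and $P(s)$ as polynomials $\tilde B,\tilde P$ in $x_1,\dots,x_{n-1}$, of degree at most $(n-1)(b-1)\le d-1$. Add the constraint $x_n\tilde B=1$ and minimize $x_n\tilde P$.

Assumption A holds with $m=n-1$. On the feasible curve, the constraint Jacobian has full rank and the objective equals $F(s)$. A point with $s>0$ satisfies (3) when
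$$\mu=\frac{-sF'(s)}{sB'(s)/B(s)-Q},\qquad Q=\sum_{i=0}^{n-2}b^i=\frac{J}{b-1}\le\frac J8.$$
For $s\ge s_0=2^{\lceil J/2\rceil}$,
$$0<-sF'(s)\le\sum_j\min\{s2^{-j},\,2^j/s\}\le4,\qquad\frac{sB'(s)}{B(s)}=\sum_j\frac{s}{s+2^j}\ge\frac J4.$$
The connected set $\{s\ge s_0\}$ thus consists of exact barrier stationary points with $E=n\mu\le32n/J$. Along it, the objective falls from $F(s_0)\ge J/4$ toward $0$.

Any valid constant in Theorem 2(a) is therefore at least $J^2/(128n)$. For fixed $n$ this has order $d^{\,2n-2}$, while $K$ has order $d^{\,2n-1}$.

### Limits of the results

Complex values cannot be removed from Theorem 1. Minimize $f(x)=(x-1)^3+\delta(x-1)$ over $x\ge0$, with $\delta>0$. The point $x=1$ is a strict local minimizer of the barrier function for $\mu=\delta$, and $E=\delta$ there. Here
$$\mathcal K=\Big\{-1-\delta,\ \pm\tfrac{2\delta}{3}\sqrt{\delta/3}\;\mathrm i\Big\}.$$
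The only real element is the optimal value, which is more than 1 below $f(1)$. The barrier path folds at a smaller positive $\mu$, so this point lies on no central branch. The example also shows that exact feasibility, a zero Newton step and a small $\mu$ cannot certify closeness to a local minimum value with a coefficient-free constant.

Polynomial data cannot be replaced by arbitrary analytic data. For $f(x)=\ln(1+x)$ we have $E<1$ on the whole half-line $x\ge0$, although $f$ is unbounded there.

## Conclusions

For polynomial programs, the scaled residual bounds the distance from the objective to a finite set of generalized KKT values. The bound is linear and global, and it does not depend on scaling, conditioning or the size of the multipliers. This supports two ingredients of CDC without regularity assumptions. The barrier parameter controls the remaining objective change along any central branch. A run of consecutive quiet iterations has a bounded total gain, however long it lasts.

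The constants are necessarily exponential in the dimension, so for large models they should not be read as practical tolerances. A small residual may also reflect a nearby complex or infeasible KKT value rather than a minimizer. The proof of Theorem 1 uses only the degrees of the variables and constraints on one curve through the iterate. Better degree estimates for sparse process models would therefore improve the constant directly.

## Literature Cited

1. Chen W, Shao Z, Wang K, Chen X, Biegler LT. Convergence depth control for interior point methods. *AIChE J.* 2010. doi:10.1002/aic.12225.
2. Wang K, Shao Z, Zhang Z, Chen Z, Fang X, Zhou Z, Chen X, Qian J. Convergence depth control for process system optimization. *Ind Eng Chem Res.* 2007;46:7729–7738.
3. Fiacco AV, McCormick GP. *Nonlinear Programming: Sequential Unconstrained Minimization Techniques.* New York: Wiley, 1968.
4. Forsgren A, Gill PE, Wright MH. Interior methods for nonlinear optimization. *SIAM Rev.* 2002;44:525–597.
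5. Basu S, Mohammad-Nezhad A. On the convergence of critical points on real algebraic sets and applications to optimization. arXiv:2506.20565, 2025.
6. D'Acunto D, Kurdyka K. Explicit bounds for the Łojasiewicz exponent in the gradient inequality for polynomials. *Ann Polon Math.* 2005;87:51–61.
7. Kurdyka K, Orro P, Simon S. Semialgebraic Sard theorem for generalized critical values. *J Differential Geom.* 2000;56:67–92.
8. Dinh ST, Kurdyka K, Pham TS. Global mixed Łojasiewicz inequalities and asymptotic critical values. arXiv:1811.07264, 2018.
9. Yomdin Y. The geometry of critical and near-critical values of differentiable mappings. *Math Ann.* 1983;264:495–515.
10. Smale S. The fundamental theorem of algebra and complexity theory. *Bull Amer Math Soc.* 1981;4:1–36.
11. Goel D. Smale's mean value constant (1981) equals 4. arXiv:2611.17373, 2026.
12. Bandle C. Mean value theorems for functions satisfying the inequality $\Delta u+Ke^u\ge0$. *Arch Rational Mech Anal.* 1973;51:70–84.
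13. Suzuki T. Global analysis for a two-dimensional elliptic eigenvalue problem with the exponential nonlinearity. *Ann Inst H Poincaré Anal Non Linéaire.* 1992;9:367–397.
14. Haeser G, Liu H, Ye Y. Optimality condition and complexity analysis for linearly-constrained optimization without differentiability on the boundary. *Math Program.* 2019;178:263–299.
15. Andreani R, Martínez JM, Svaiter BF. A new sequential optimality condition for constrained optimization and algorithmic consequences. *SIAM J Optim.* 2010;20:3533–3554.
16. Jelonek Z, Kurdyka K. Reaching generalized critical values of a polynomial. arXiv:1203.0539, 2012.
17. Morgan A, Sommese A. A homotopy for solving general polynomial systems that respects m-homogeneous structures. *Appl Math Comput.* 1987;24:101–113.
18. Hironaka H. Resolution of singularities of an algebraic variety over a field of characteristic zero, I and II. *Ann Math.* 1964;79:109–326.
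19. Dufresnoy J. Sur les domaines couverts par les valeurs d'une fonction méromorphe ou algébroïde. *Ann Sci École Norm Sup.* 1941;58:179–259.
20. Dedieu JP, Malajovich G, Shub M. On the curvature of the central path of linear programming theory. *Found Comput Math.* 2005;5:145–171.
21. Ekeland I. On the variational principle. *J Math Anal Appl.* 1974;47:324–353.
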